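# Sample Sizes for the Monte Carlo Computation of Reference Priors and Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of samples that the stochastic Blahut-Arimoto algorithm needs in order to follow the exact one. For their resampling scheme on a finite parameter space, Lafferty and Wasserman assumed a Lipschitz condition and obtained a bound exponential in the number of iterations. We remove the condition and prove a quadratic bound, which has the best possible order whenever the optimal prior is not unique. For the form of the algorithm used in practice, we show that the sample size need not grow at all. We also treat continuous parameters and Markov chain sampling, where summability of the reciprocal effective sample sizes gives uniform relative accuracy at every iteration.

## 1 Introduction

A prior that maximizes the mutual information between parameter and data is at once a finite-sample reference prior, a least favorable prior for log-loss, and a capacity-achieving channel input. It can be computed by the iteration $p_{t+1}=T[p_t]$ of Blahut (1972) and Arimoto (1972). Lafferty and Wasserman (2001) proposed estimating the integral in each step by simulation, and asked how many samples keep the simulated iterates close to the exact ones.

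Their theorem concerns a finite parameter space, with the same $N$ uniform random numbers used to resample in every iteration. If $T$ is $\beta$-Lipschitz in the Kolmogorov-Smirnov distance $d_{KS}$, then the $n$-th iterate is accurate to $\epsilon$ with probability $1-\alpha$ when

$$N\ge \frac{\gamma_n^2\log(2/\alpha)}{2\epsilon^2},\qquad \gamma_n=1+\beta+\cdots+\beta^n .$$

As we note in Section 3, every nontrivial model has $\beta>1$, so this bound is exponential in $n$. They also argued heuristically that fresh samples of sizes $N_t$ should suffice when $\sum_t 1/N_t<\infty$. Continuous parameters and Markov chain sampling were left for later work.

To our knowledge the bound has not been improved. Dauwels (2005) developed particle versions of the algorithm. Sutter et al. (2015) approximate the capacity by a different method, and Aradillas Fernández et al. (2025) find least favorable distributions by stochastic mirror descent. The guarantees in these last two papers concern objective values. Fort and Moulines (2003) use summability conditions to prove convergence of Monte Carlo EM. The exact iteration converges geometrically near a nondegenerate optimum (Yu, 2010), but Nakagawa et al. (2021), working with linearly independent rows, show that its Jacobian can have eigenvalue one. The iteration is a case of entropic mirror descent (He et al., 2023), whose worst-case sensitivity to perturbations is exponential in the number of steps (Vansover-Hager et al., 2026).

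We prove three results for models with finitely many outcomes. None assumes a Lipschitz condition, a unique or nondegenerate optimum, or a start near the optimum. The constant $c$ depends only on the model and the initial prior.

- In the setting of the theorem above, $\gamma_n$ can be replaced by $c(n+1)$ for every model (Theorem 3). This order is optimal (Proposition 1).
- For the algorithm that Lafferty and Wasserman implement, run with common randomness on a finite parameter space, $N\ge c\log(2/\alpha)/\epsilon^2$ suffices for all iterations simultaneously (Theorem 2).
- For general parameter spaces under a mild prior mass condition, and chains with mixing times $\tau_t$, it suffices that $\sum_t\tau_t/N_t\le\epsilon^2/(c\log(2/\alpha))$ (Theorem 1). Summability cannot be dropped (Proposition 2).

Section 2 collects facts about the exact iteration, and Section 3 describes the two stochastic schemes. Section 4 contains the upper bounds. Section 5 gives an application and the lower bounds.

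## 2 Reference Priors and the Exact Iteration

Let $\{Q_\theta\}_{\theta\in\Theta}$ be a measurable family of distributions on a finite set $\mathcal Y$, with every outcome possible under some $\theta$. For a prior $\pi$, write $\pi Q=\int Q_\theta\,d\pi$ and $I(\pi)=\int D(Q_\theta\|\pi Q)\,d\pi$. The minimax risk is $C=\sup_\pi I(\pi)$. Define

$$B(\pi,q)(d\theta)\propto e^{D(Q_\theta\|q)}\,\pi(d\theta),\qquad T[\pi]=B(\pi,\pi Q).$$

The exact iterates are $p_{t+1}=T[p_t]$, with normalizing constants $Z_t$. Put $q_t=p_tQ$ and $I_t=I(p_t)$.

We write $\|\cdot\|$ for the $\ell^1$ norm, and take logarithms and quotients of vectors coordinatewise. The letter $c$ and the constants in $O(\cdot)$ depend only on $Q$ and $p_0$, and may change from line to line. Throughout, $\epsilon,\alpha\in(0,1)$.

We assume that, for some constants $A$ and $d$,

$$p_0\{\phi:\|Q_\phi-Q_\theta\|\le r\}\ge r^d/A\qquad(\theta\in\Theta,\ 0<r\le1).\tag{H}$$

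For finite $\Theta$ this is no restriction: discard the points that $p_0$ does not charge and take $d=0$. It also holds for every Hölder continuous family on a convex body, if $p_0$ has a density bounded away from zero.

The redundancy-capacity theorem (Kemperman, 1974; Haussler, 1997) provides a distribution $q^\star$ with $D(Q_\theta\|q^\star)\le C$ for all $\theta$. In particular $q^\star>0$. The identity

$$\int D(Q_\theta\|q)\,d\pi=I(\pi)+D(\pi Q\|q)\tag{1}$$

then gives $D(\pi Q\|q^\star)\le C-I(\pi)$. It also gives the relation underlying Arimoto's convergence proof: if $D(\pi\|p_0)<\infty$, then

$$D(\pi\|p_t)-D(\pi\|p_{t+1})=I(\pi)+D(\pi Q\|q_t)-\log Z_t.\tag{2}$$

Taking $\pi=p_t$ and $\pi=p_{t+1}$, and using data processing, shows that $I_t\le\log Z_t\le I_{t+1}$. Summing (2) therefore yields $t(I(\pi)-I_t)\le D(\pi\|p_0)$.

To choose $\pi$, draw $\theta$ from a prior with information at least $C-1/t$, and then draw $\phi$ from $p_0$ conditioned on $\|Q_\phi-Q_\theta\|\le t^{-2}$. The law $\pi$ of $\phi$ has $d\pi/dp_0\le At^{2d}$. Since entropy is Hölder continuous with exponent $1/2$, it has $I(\pi)\ge C-c/t$. Thus $C-I_t\le c(1+\log t)/t$. We need only the consequences

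$$C-I_t\le c(t+1)^{-3/4},\qquad \kappa:=\inf_{t,y}q_t(y)>0.\tag{3}$$

The second holds because each $q_t$ is positive by (H), and $q_t\to q^\star$.

## 3 Two Stochastic Algorithms

The *direct scheme* is the algorithm in Figure 1 of Lafferty and Wasserman (2001). It keeps the prior in exponential form and estimates only the predictive distribution. Starting from $\hat p_0=p_0$, it samples $\theta_1,\dots,\theta_{N_t}$ with target $\hat p_t$, and sets

$$\hat q_t=\frac1{N_t}\sum_i Q_{\theta_i},\qquad \hat p_{t+1}=B(\hat p_t,\hat q_t).$$

We write

$$\xi_t=\hat q_t-\hat p_tQ,\qquad R_t=\sup_\theta\left|\log\frac{d\hat p_t}{dp_t}(\theta)\right|.$$

If some $\hat q_t$ has a zero entry, the run has failed and all later $R_s$ are infinite. Our deterministic estimates apply to any sequence of distributions $\hat q_t$, however it is produced.

The *resampling scheme* is the subject of their theorem. Let $\Theta=\{1,\dots,m\}$ and fix independent uniform variables $U_1,\dots,U_N$. Let $\mathcal U_N(\pi)$ be the empirical distribution of their images under the quantile function of $\pi$. The scheme is

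$$\tilde p_0=\mathcal U_N(p_0),\qquad \tilde p_{t+1}=\mathcal U_N(T[\tilde p_t]).$$

The direct scheme can use the same common randomness, by taking $\hat q_t=\mathcal U_N(\hat p_t)Q$.

By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), the empirical distribution function of the $U_i$ has uniform error above $x$ with probability at most $2e^{-2Nx^2}$. As in the original analysis, it follows that with probability at least $1-\alpha$,

$$\sup_\pi\|\mathcal U_N(\pi)-\pi\|\le\rho_N:=2m\sqrt{\log(2/\alpha)/(2N)}.\tag{4}$$

A Lipschitz bound on $T$ cannot turn (4) into a polynomial sample size. The point mass at $i$ is fixed by $T$. If a mass $s$ is moved from $i$ to $j$, one step multiplies it by a factor tending to $e^{D(Q_j\|Q_i)}$ as $s\to0$. Hence $\beta\ge\max_{i,j}e^{D(Q_j\|Q_i)}$, which exceeds one unless all the $Q_\theta$ coincide.

## 4 Analysis of the Algorithms

We first show, for general $\Theta$, that errors in the exponent are amplified by at most a constant over the whole run. We then study finite $\Theta$ near the optimum, and combine the two arguments.

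### 4.1 Using a moving norm

Gradient steps on a smooth convex function are nonexpansive, a fact used for stability by Hardt et al. (2016). Here the natural norm depends on $q_t$. Summable changes of norm are harmless, as in Combettes and Vũ (2013), but we have no bound on the length of the path $(q_t)$. We show instead that this path is within square-summable distance of one of finite length, and that this is enough.

**Lemma 1.** *There are distributions $\bar q_t\ge\kappa$ with*

$$\sum_{t\ge0}\left(\|q_t-\bar q_t\|^2+\|\bar q_{t+1}-\bar q_t\|\right)\le c.$$

*Proof.* Summing (2) with $\pi=p_s$ gives

$$\sum_{t=s}^{s+2L-1}D(q_s\|q_t)\le 2L\,(I_{s+2L}-I_s).$$

Set $s_0=0$. Given $s_j$, let $L_j=\lceil\sqrt{s_j+1}\rceil$ and $E_j=I_{s_j+2L_j}-I_{s_j}$. By the display, we can choose $s_{j+1}\in[s_j+L_j,s_j+2L_j)$ with $D(q_{s_j}\|q_{s_{j+1}})\le2E_j$. Put $\bar q_t=q_{s_j}$ for $s_j\le t<s_{j+1}$. By Pinsker's inequality, this block contributes at most $4L_jE_j+2\sqrt{E_j}$ to the sum.

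Consider the blocks with $M\le s_j+1<2M$. There are $O(\sqrt M)$ of them, each with $L_j=O(\sqrt M)$. Since $s_j+2L_j\le s_{j+2}$, their $E_j$ add up to at most $2(C-I_{M-1})\le cM^{-3/4}$. By Cauchy-Schwarz they contribute $O(M^{-1/4}+M^{-1/8})$. Now sum over $M=1,2,4,\dots$. □

For $\delta\in\mathbb R^{\mathcal Y}$ define

$$p_t^\delta(d\theta)\propto e^{-Q_\theta\cdot\delta}p_t(d\theta),\qquad F_t(\delta)=\delta+\log\frac{p_t^\delta Q}{q_t}.$$

Note that $|\log(dp_t^\delta/dp_t)|\le2\|\delta\|_\infty$.

**Lemma 2.** *There are $\epsilon_0\in(0,1/2]$ and Euclidean norms with $\|\delta\|_\infty\le\|\delta\|_{(t)}\le c\|\delta\|_\infty$, such that for all $t$,*

$$\|F_t(\delta)\|_{(t+1)}\le\|\delta\|_{(t)}\qquad\text{whenever }\|\delta\|_\infty\le\epsilon_0.$$

*Proof.* Put $\Delta=p_t^\delta Q-q_t$ and $\ell=\log(1+\Delta/q_t)$, so that $F_t(\delta)=\delta+\ell$. Differentiation shows that $\Delta=-\Sigma\delta$, where $\Sigma$ is the average over $s\in[0,1]$ of the covariance matrix of $Q_\theta$ under $p_t^{s\delta}$. Let $J=\delta^\top\Sigma\delta=-\delta\cdot\Delta$.

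Jensen's inequality gives $f^\top\Sigma f\le e^{2\epsilon_0}\sum_y q_tf^2$ for every $f$. Taking $f=\Delta/q_t$ in $(f\cdot\Delta)^2\le J\,f^\top\Sigma f$, we obtain

$$\|\Delta\|^2\le\sum_y\Delta^2/q_t\le e^{2\epsilon_0}J.$$

Also $\|\Delta\|=O(\epsilon_0)$ and $\ell=\Delta/q_t+O(\|\Delta\|^2)$. For small $\epsilon_0$, therefore,

$$\sum_y q_t(2\delta+\ell)\ell\le-2J+e^{2\epsilon_0}J+c\epsilon_0J\le-J/2.$$

Since $\|\ell\|_\infty$ is bounded both by $2\|\delta\|_\infty$ and by $c\sqrt J$,

$$\sum_y(\bar q_t-q_t)(2\delta+\ell)\ell\le c\|\bar q_t-q_t\|\,\|\delta\|_\infty\sqrt J\le J/2+c\|\bar q_t-q_t\|^2\|\delta\|_\infty^2.$$

Adding the two bounds gives

$$\sum_y\bar q_tF_t(\delta)^2\le\left(1+c\|\bar q_t-q_t\|^2\right)\sum_y\bar q_t\delta^2.$$

Replacing $\bar q_t$ by $\bar q_{t+1}$ on the left costs a factor of at most $1+\|\bar q_{t+1}-\bar q_t\|/\kappa$. Let $k_t\ge1$ be the product of these two factors. Lemma 1 gives $\prod_tk_t\le c$, so we may take

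$$\|\delta\|_{(t)}^2=\kappa^{-1}\Big(\prod_{s\ge t}k_s\Big)\sum_y\bar q_t\delta^2.\qquad\square$$

In the direct scheme $\hat p_t=p_t^{\delta_t}$, where $\delta_t=\sum_{s<t}\log(\hat q_s/q_s)$. Thus $R_t\le2\|\delta_t\|_\infty$, and

$$\delta_{t+1}=F_t(\delta_t)+\zeta_t,\qquad\zeta_t=\log\left(1+\frac{\xi_t}{\hat p_tQ}\right).$$

While $\|\delta_t\|_\infty\le\epsilon_0$ we have $\hat p_tQ\ge\kappa/3$. If also $\|\xi_t\|\le\kappa/6$, then $\hat q_t>0$ and $\|\zeta_t\|\le c\|\xi_t\|$. Lemma 2 and induction now give a constant $c_1>0$ such that

$$\sum_{s<t}\|\xi_s\|\le c_1\quad\Longrightarrow\quad R_t\le\frac1{c_1}\sum_{s<t}\|\xi_s\|.\tag{5}$$

With fresh randomness the errors also partly cancel. Suppose that iteration $t$ uses $N_t$ consecutive states of a Markov chain with invariant law $\hat p_t$, started anywhere. Suppose that, whenever $R_t\le1$, this chain is within total variation distance $1/4$ of $\hat p_t$ after $\tau_t$ steps from every state. Here $N_t$ and $\tau_t$ are nonrandom positive integers. Independent sampling has $\tau_t=1$.

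**Theorem 1.** *Assume (H). There is a constant $c$, depending only on $A$, $d$ and $\kappa$, such that for every $n\le\infty$,*

$$\sum_{t<n}\frac{\tau_t}{N_t}\le\frac{\epsilon^2}{c\log(2/\alpha)}\quad\Longrightarrow\quad\Pr\Big(\sup_{t\le n}R_t\le\epsilon\Big)\ge1-\alpha.$$

*Proof.* Put $\nu_t=\tau_t/N_t$ and $V=\sum_{t<n}\nu_t$. We may assume $V\le1$. Let $\mathbb E_t$ and $\Pr_t$ be conditional on the past, including the starting state of chain $t$. When $R_t\le1$,

$$\|\mathbb E_t\xi_t\|\le c\nu_t,\qquad{\Pr}_t(\|\xi_t\|>x)\le c\,e^{-x^2/(c\nu_t)}.\tag{6}$$

Indeed, the distance to stationarity after $i$ steps is at most $2^{-\lfloor i/\tau_t\rfloor}$, and these numbers sum to at most $2\tau_t$. So $\sum_iQ_{\theta_i}(y)$ has bias at most $2\tau_t$. Its Doob martingale along blocks of length $\tau_t$ has at most $2N_t/\tau_t$ increments, each bounded by $5\tau_t$. Azuma's inequality gives (6).

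Let $\zeta_t'=\zeta_t$ if $\|\xi_t\|\le\kappa/6$, and $\zeta_t'=0$ otherwise. Then $\|\zeta_t'\|\le c\|\xi_t\|$ and $\zeta_t'=\xi_t/(\hat p_tQ)+O(\|\xi_t\|^2)$. By (6), both $\|\mathbb E_t\zeta_t'\|$ and $\mathbb E_t\|\zeta_t'\|^2$ are $O(\nu_t)$.

Put $h=\epsilon_0\epsilon/3$ and $f_t(\delta)=(h^2+\|\delta\|_{(t)}^2)^{1/2}$. Stop at the first $t$ with $f_t(\delta_t)>3h$ or $\|\xi_{t-1}\|>\kappa/6$. Before stopping we have $\|\delta_t\|_\infty\le\epsilon_0$ and $R_t\le\epsilon$, and we set

$$X_t=f_{t+1}(F_t(\delta_t)+\zeta_t')-f_{t+1}(F_t(\delta_t)).$$

From the stopping time on, set $X_t=0$.

In its own norm, $f_{t+1}$ is 1-Lipschitz and has Hessian at most $1/h$. Hence $|X_t|\le c\|\xi_t\|$ and $\mathbb E_tX_t\le c\nu_t/h$. By (6), $X_t-\mathbb E_tX_t$ is conditionally sub-Gaussian with variance parameter $c\nu_t$. The maximal inequality for the exponential supermartingale shows that all partial sums of these centered variables are at most $h$, except with probability $e^{-h^2/(cV)}$. The probability of being stopped by a large $\xi_t$ is at most $\sum_tce^{-1/(c\nu_t)}\le cVe^{-1/(cV)}$.

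If the constant in the theorem is large enough, each of these probabilities is at most $\alpha/2$, and $\sum_t c\nu_t/h\le h$. Outside the two exceptional events, Lemma 2 gives $f_{t+1}(\delta_{t+1})\le f_t(\delta_t)+X_t$ before stopping. Since $f_0(0)=h$, we get $f_{t+1}(\delta_{t+1})\le3h$, and the run is never stopped. □

With independent sampling, $N_t$ of order $t\log^2t$ therefore controls the entire infinite run.

### 4.2 Using coordinates near the optimum

For the rest of Section 4, $\Theta$ is finite and $p_0>0$. Put $g_\theta=C-D(Q_\theta\|q^\star)\ge0$. By (1), a prior is optimal exactly when it has predictive distribution $q^\star$ and is supported on $\{g_\theta=0\}$.

By (2), $D(\pi\|p_t)$ is nonincreasing for each optimal $\pi$. Every limit point of $(p_t)$ is optimal, so $p_t$ converges to an optimal $p^\star$. Moreover $D(\pi\|p^\star)<\infty$, so the support of $p^\star$ contains that of every optimal prior. Following Nakagawa et al. (2021), we divide $\Theta$ into

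$$S_0=\operatorname{supp}p^\star,\qquad S_1=\{g_\theta=0\}\setminus S_0,\qquad S_2=\{g_\theta>0\}.$$

Give $\mathbb R^{\mathcal Y}$ the inner product $\langle f,f'\rangle=\sum_yff'/q^\star$, with norm $|\cdot|$. Let $v_\theta=Q_\theta-q^\star$. Let $\Pi$ be the orthogonal projection onto $\mathcal L=\operatorname{span}\{v_\theta:\theta\in S_0\}$, and put $a_\theta=v_\theta-\Pi v_\theta$. For a prior $p$ define

$$u=pQ-q^\star,\quad w=\Pi u,\quad z=\sum_{S_1}p(\theta)a_\theta,\quad x=p(S_1),\quad b=p(S_2).$$

Then $u=w+z+O(b)$.

The convex hull of $\{a_\theta:\theta\in S_1\}$ does not contain zero. Otherwise there would be a relation $\sum_{S_0\cup S_1}h_\theta v_\theta=0$ with $h$ nonnegative and nonzero on $S_1$. Adding a large multiple of $p^\star$ to $h$ and normalizing would give an optimal prior charging $S_1$. Consequently $x/c\le|z|\le cx$.

Let $K=\{h\in\mathbb R^{S_0}:\sum h_\theta Q_\theta=0\}$, and let $\chi(p)$ be the Euclidean projection of $(\log p(\theta))_{\theta\in S_0}$ onto $K$. On $S_0$ we have $D(Q_\theta\|q)=C-Q_\theta\cdot\log(q/q^\star)$, and vectors in $K$ sum to zero. Thus $\chi$ is conserved:

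$$\chi(B(p,q))=\chi(p)\quad\text{for every }q>0.$$

In particular $\chi(p_t)=\chi(\hat p_t)=\chi(p^\star)$.

Write $\|\cdot\|_{\rm out}$ for the $\ell^1$ norm on $S_1\cup S_2$. For priors $p,\pi\ge p^\star/2$,

$$\|p-\pi\|\le c\left(|w(p)-w(\pi)|+\|\chi(p)-\chi(\pi)\|+\|p-\pi\|_{\rm out}\right).\tag{7}$$

To see this, let $h$ be the restriction of $p-\pi$ to $S_0$. Then $\sum h_\theta Q_\theta=w(p)-w(\pi)+O(\|p-\pi\|_{\rm out})$. Up to a constant, the norm of this vector bounds the component $h^\perp$ of $h$ orthogonal to $K$. Inequality (7) now follows from

$$\sum h_\theta^2\le\sum h_\theta\log\frac{p(\theta)}{\pi(\theta)}\le c\|h\|\left(\|\chi(p)-\chi(\pi)\|+\|h^\perp\|\right).$$

Next consider one perturbed step between priors, $p'=B(p,pQ+\xi)+e$. Suppose that $p$ is near $p^\star$, and that $\|\xi\|\le\eta$ and $\|e\|\le\rho$ with $\eta,\rho$ small. Expanding the logarithm, and using $\sum_\theta p(\theta)\langle v_\theta,u\rangle=|u|^2$ in the normalizing constant, gives

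$$B(p,pQ+\xi)(\theta)=p(\theta)\exp\left\{-g_\theta-\langle v_\theta,u\rangle+O(|u|^2+b+\eta)\right\}.\tag{8}$$

Let $\Gamma w=\sum_{S_0}p^\star(\theta)\langle v_\theta,w\rangle v_\theta$. This operator is self-adjoint and positive definite on $\mathcal L$, and $\langle w,\Gamma w\rangle\le|w|^2$ by Jensen's inequality. From (8),

$$\begin{aligned}
w'&=w-\Gamma w+O\left(\|p-p^\star\|\,|w|+x^2+b+\eta+\rho\right),\\
x'&=x-|z|^2+O\left(x(|w|+x^2+b+\eta)+\rho\right).
\end{aligned}\tag{9}$$

The second line uses the fact that $\sum_{S_1}p(\theta)v_\theta$ is $z$ plus a vector in $\mathcal L$ of norm $O(x)$. In a small enough neighborhood of $p^\star$, (8) and (9) give a constant $\lambda\in(0,1)$, smaller than every eigenvalue of $\Gamma$, with

$$\begin{aligned}
b'&\le(1-\lambda)b+\rho,\\
|w'|&\le(1-\lambda)|w|+c(x^2+b+\eta+\rho),\\
x'&\le x-\lambda x^2+c(|w|^2+b^2+\eta^2+\rho).
\end{aligned}\tag{10}$$

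**Lemma 3.** *There is $\epsilon_1>0$ with the following property. Let $\pi_s,\dots,\pi_n$ be generated by perturbed steps with error bounds $\eta$ and $\rho$, and put $E=\eta+\sqrt\rho+(n-s)\rho$. If $\|\pi_s-p^\star\|+E\le\epsilon_1$, then for $s\le t\le n$,*

$$\|\pi_t-p^\star\|\le c\left(\min\Big\{\|\pi_s-p^\star\|,\frac1{t-s+1}\Big\}+\|\chi(\pi_s)-\chi(p^\star)\|+E\right).$$

*Proof.* With the constants of (10), set

$$\omega=(|w|-c\eta/\lambda)_+,\qquad\Lambda=(2c/\lambda)(x+b)+\omega.$$

Then $\omega'\le(1-\lambda)\omega+c(x^2+b+\rho)$, and so

$$\Lambda'\le\Lambda-c(x^2+b)-\lambda\omega+O(\omega^2+b^2+\eta^2+\rho).$$

In a small fixed neighborhood of $p^\star$ the terms $\omega^2$ and $b^2$ are absorbed. This leaves $\Lambda'\le\Lambda-\mu\Lambda^2+\mu E_0^2$, for a constant $\mu>0$ and some $E_0=O(\eta+\sqrt\rho)$. By shrinking the neighborhood and $\epsilon_1$, we ensure that $\Lambda,E_0\le1/(2\mu)$ and that one step from the neighborhood lands in $\{p\ge p^\star/2\}$.

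The map $r\mapsto r-\mu r^2$ is increasing on $[0,1/(2\mu)]$. Hence $Y_t=(\Lambda_t-E_0)_+$ satisfies $Y_{t+1}\le Y_t-\mu Y_t^2$, which gives

$$Y_t\le\min\left\{Y_s,\frac1{\mu(t-s+1)}\right\}.$$

Here $Y_s\le c\|\pi_s-p^\star\|$. Also $x_t+b_t+|w_t|\le c(Y_t+E)$, and $\chi$ moves by $O(\rho)$ in each step. Thus (7) proves the claim up to and including the first exit from the neighborhood. For small $\epsilon_1$, the claim shows that there is no exit. □

Applied to the exact iterates from a large fixed time, the lemma gives

$$\|p_t-p^\star\|\le c/(t+1).\tag{11}$$

We can now show that errors in the predictive distribution do not accumulate, even when they are systematic.

**Lemma 4.** *There is $\eta_0>0$ such that, if $\|\xi_t\|\le\eta\le\eta_0$ for all $t<n$ in the direct scheme, then $\|\hat p_t-p_t\|\le c\eta$ for all $t\le n$.*

*Proof.* Fix a large $s$ and then take $\eta_0$ small. For $t\le s$, use (5). For $t\ge s$, apply Lemma 3 with $\rho=0$. Both sequences remain in as small a neighborhood of $p^\star$ as we wish, and both are within $c(1/t+\eta)$ of $p^\star$.

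We claim that $\|\hat p_t-p_t\|_{\rm out}\le c\eta$. If $t\eta>c_1$, this follows from the preceding sentence. If $t\eta\le c_1$, then (5) and (11) give

$$\|\hat p_t-p_t\|_{\rm out}\le ct\eta\,\|p_t\|_{\rm out}\le c\eta.$$

It remains to control $D_t=|w(\hat p_t)-w(p_t)|$. The map $G(p)=w(T[p])-w(p)+\Gamma w(p)$ is smooth near $p^\star$. By (9), its derivative at $p^\star$ vanishes along the face of the simplex spanned by $S_0$. Hence

$$|G(p)-G(\pi)|\le c\|p-\pi\|_{\rm out}+o(1)\|p-\pi\|\qquad\text{as }p,\pi\to p^\star.$$

Also $\hat p_{t+1}=T[\hat p_t]+O(\eta)$ and $\chi(\hat p_t)=\chi(p_t)$. Using (7) and the claim, we obtain $D_{t+1}\le(1-\lambda/2)D_t+c\eta$. So $D_t\le c\eta$, and (7) completes the proof. □

Resampling makes additive errors, which would be magnified if a parameter value with tiny mass later recovered. The next lemma rules this out. Its use of a maximum margin vector is borrowed from the analysis of gradient descent on exponential losses by Soudry et al. (2018).

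**Lemma 5.** *For all $\theta$ and all $s\le t$, we have $p_t(\theta)\le c\,p_s(\theta)$.*

*Proof.* It is enough to consider large $s$. On $S_0$ the masses have positive limits, and on $S_2$ they eventually decrease. Suppose $S_1$ is nonempty. By (10) and (11), $b_t$ decays geometrically and $|w_t|=O(t^{-2})$. So (8) gives, for $\theta\in S_1$,

$$\log\frac{p_{t+1}(\theta)}{p_t(\theta)}=-\langle a_\theta,z_t\rangle+O(t^{-2}),\qquad x_{t+1}=x_t-|z_t|^2+O(t^{-3}).$$

Let $a\ne0$ be the point of least norm in the convex hull of $\{a_\theta:\theta\in S_1\}$, and put $f=a/|a|^2$. Then $\langle a_\theta,f\rangle\ge1$ on $S_1$, so $x_t\le\langle f,z_t\rangle$. Also $f=\sum_{S_1}\sigma_\theta a_\theta$, with $\sigma_\theta\ge0$ and $\sum\sigma_\theta=|f|^2$. The sequence

$$\Phi_t=\sum_{\theta\in S_1}\left[t\,p_t(\theta)-\sigma_\theta\log(t\,p_t(\theta))\right]$$

is bounded below, and

$$\begin{aligned}
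\Phi_{t+1}-\Phi_t&=x_t-t|z_t|^2-|f|^2/t+\langle f,z_t\rangle+O(t^{-2})\\
&\le-t\,|z_t-f/t|^2+O(t^{-2}).
\end{aligned}$$

Hence $\sum_tt|z_t-f/t|^2<\infty$. With $H=\sum_{j=s}^{t-1}1/j$, Cauchy-Schwarz now gives

$$\log\frac{p_t(\theta)}{p_s(\theta)}\le-H+c\sum_{j=s}^{t-1}|z_j-f/j|+c\le-H+c\sqrt H+c.$$

The right side is bounded above uniformly in $H$. □

### 4.3 Using common randomness

**Theorem 2.** *For every finite model and initial prior there is a constant $c$ such that the direct scheme with common randomness satisfies*

$$N\ge\frac{c\log(2/\alpha)}{\epsilon^2}\quad\Longrightarrow\quad\Pr\Big(\sup_{t\ge0}\|\hat p_t-p_t\|\le\epsilon\Big)\ge1-\alpha.$$

*The same holds with the empirical distribution $\mathcal U_N(\hat p_t)$ in place of $\hat p_t$.*

*Proof.* On the event (4) we have $\|\xi_t\|\le\rho_N$ for all $t$. Apply Lemma 4. □

**Theorem 3.** *For every finite model and initial prior there is a constant $c$ such that, for all $n$, the resampling scheme satisfies*

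$$N\ge\frac{c\,(n+1)^2\log(2/\alpha)}{\epsilon^2}\quad\Longrightarrow\quad\Pr\Big(\max_{t\le n}\|\tilde p_t-p_t\|\le\epsilon\Big)\ge1-\alpha.$$

*Proof.* Work on the event (4), with $\rho=\rho_N$. Write $\tilde p_0=p_0+e_0$ and $\tilde p_t=T[\tilde p_{t-1}]+e_t$, where $\|e_t\|\le\rho$. It suffices to prove, for every $n$, that

$$\|\tilde p_n-p_n\|\le c(n+1)\rho.\tag{12}$$

Let $M$ be nine times the constant in Lemma 5, and put $c_2=\min(c_1,\eta_0,1/(2M))/(4M)$.

*Case 1: $(n+1)^2\rho\le c_2$.* Run the direct scheme alongside the resampling scheme, feeding it $\hat q_t=\tilde p_tQ$. Its errors satisfy $\|\xi_t\|\le\|\tilde p_t-\hat p_t\|$. We show by induction that

$$\|\tilde p_t-\hat p_t\|\le\eta:=4M(n+1)\rho\qquad(t\le n).$$

Suppose this holds before time $t$. Then $\sum_{s<t}\|\xi_s\|\le c_1$, so (5) gives $R_s\le1$ for $s\le t$. By Lemma 5, the weights $W_s=\hat p_t/\hat p_s$ are at most $M$.

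Let $\Psi_s(\pi)$ be the probability vector proportional to $\pi W_s$. The two schemes apply the same reweighting in each step, so $\Psi_s(T[\tilde p_{s-1}])=\Psi_{s-1}(\tilde p_{s-1})$. Also $\Psi_0(p_0)=\hat p_t$, and $\Psi_t$ is the identity. Therefore

$$\tilde p_t-\hat p_t=\sum_{s=0}^t\left[\Psi_s(\tilde p_s)-\Psi_s(\tilde p_s-e_s)\right].$$

The $s$-th term has norm at most $2M\rho/(\tilde p_s\cdot W_s)$. The denominator equals one for $s=t$. For $s<t$ it is at least $\hat p_s\cdot W_s-M\eta=1-M\eta\ge1/2$. This completes the induction. Lemma 4 now gives $\|\hat p_n-p_n\|\le c\eta$, and (12) follows.

*Case 2: $(n+1)^2\rho>c_2$.* We may assume that $(n+1)\rho$ is below a small constant of our choosing, since otherwise (12) is trivial. Let $s+1=\lfloor\sqrt{c_2/\rho}\rfloor$, so that $0\le s<n$. Case 1 and (11) give $\|\tilde p_s-p^\star\|\le c\sqrt\rho$. Lemma 3 with $\eta=0$ then gives

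$$\|\tilde p_n-p^\star\|\le c(\sqrt\rho+n\rho).$$

By (11), also $\|p_n-p^\star\|\le c\sqrt\rho$. Since $\sqrt\rho\le(n+1)\rho/\sqrt{c_2}$, we obtain (12). □

The $\ell^1$ norm dominates $d_{KS}$. Theorem 3 thus gives the conclusion of Lafferty and Wasserman with $\gamma_n=O(n+1)$, and without their hypothesis on $T$.

## 5 Examples: A Metropolis Sampler and Two Lower Bounds

The simulations of Lafferty and Wasserman use Metropolis-Hastings with a uniform proposal. More generally, consider independent proposals from $p_0$. If $d\hat p_t/dp_0\le M$, the transition kernel dominates $\hat p_t/M$ (Mengersen & Tweedie, 1996), so we may take $\tau_t=\lceil2M\rceil$.

Up to a constant, $\log(dp_t/dp_0)$ equals $\sum_{s<t}D(Q_\theta\|q_s)$. It varies by $O(tr\log(2/r))$ on the set in (H), which is $O(1)$ for $1/r=(t+2)\log(t+2)$. Integrating over that set gives $dp_t/dp_0\le cr^{-d}$, and the same bound holds for $\hat p_t$ when $R_t\le1$. Theorem 1 therefore applies, with no further mixing assumption, when

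$$N_t\ge c\,(t+2)^{d+1}\log^{d+2}(t+2)\,\frac{\log(2/\alpha)}{\epsilon^2}.$$

For any fixed number of Bernoulli trials and the uniform prior on $[0,1]$, we have $d=1$.

We turn to lower bounds. The first applies, for instance, to $\Theta=\mathcal Y=\mathbb Z_4$ with $Q_\theta$ uniform on $\{\theta,\theta+1\}$.

**Proposition 1.** *Let $\Theta$ be finite, let $p_0>0$, and suppose the optimal prior is not unique. Let $\gamma_n>0$ be such that, for every $\epsilon$, the condition $N\ge\gamma_n^2/\epsilon^2$ implies $\Pr(d_{KS}(\tilde p_n,p_n)\le\epsilon)\ge1/2$. Then $\gamma_n\ge n/c$ for all large $n$.*

*Proof.* The difference of two optimal priors is a nonzero $h\in K$. The function $\varphi(p)=\sum_{S_0}h_\theta\log p(\theta)$ is conserved by $T$. Fix $n$ and let $N\to\infty$. By Theorem 3, $\tilde p_t\to p_t$ in probability for $t\le n$. So with probability tending to one,

$$\varphi(\tilde p_n)-\varphi(p_n)=\sum_{t=0}^n\left[\varphi(\tilde p_t)-\varphi(\tilde p_t-e_t)\right].$$

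All the $e_t$ are increments of the same empirical process. By Donsker's theorem and a first order expansion, $\sqrt N$ times this sum converges in law to $\sum_{t\le n}X(p_t)$, where

$$X(p)=\sum_{\theta\in S_0}\frac{h_\theta}{p(\theta)}\left[\mathbb B(P(\theta))-\mathbb B(P(\theta-1))\right].$$

Here $P$ is the distribution function of $p$, and $\mathbb B$ is a single Brownian bridge.

As $t\to\infty$, $X(p_t)\to X(p^\star)$ in $L^2$. Since $\sum h_\theta=0$, the variance of $X(p^\star)$ is $\sum h_\theta^2/p^\star(\theta)>0$. Thus, for large $n$, the limiting sum is a centered normal variable with standard deviation at least $n/c$.

For small $\epsilon$, the event $d_{KS}(\tilde p_n,p_n)\le\epsilon$ implies $|\varphi(\tilde p_n)-\varphi(p_n)|\le c\epsilon$, with $c$ independent of $n$. Take $N=\lceil\gamma_n^2/\epsilon^2\rceil$ and let $\epsilon\to0$. The normal variable then lies in $[-c\gamma_n,c\gamma_n]$ with probability at least $1/2$, which proves the claim. □

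**Proposition 2.** *Let $Q_1=(\frac12,\frac12,0)$, $Q_2=(0,\frac12,\frac12)$ and $Q_3=(\frac18,\frac34,\frac18)$, with $p_0$ uniform. If the direct scheme uses fresh independent samples and $\sum_t1/N_t=\infty$, then $\sup_tR_t=\infty$ almost surely.*

*Proof.* Here $q^\star=(\frac14,\frac12,\frac14)$, $S_0=\{1,2\}$ and $S_2=\{3\}$. Put $\psi(q)=\log(4q(1)q(3)/q(2)^2)$. By symmetry $p_t(1)=p_t(2)$, so $\psi(q_t)=O(p_t(3))$, which is summable.

Every mixture $q$ of the $Q_\theta$ has $q(1)+q(3)\le q(2)$, and hence $\psi(q)\le-(q(1)-q(3))^2$. Since $Q_1+Q_2-2Q_3=\frac14(1,-2,1)$, a run that has not failed satisfies

$$16R_n\ge\sum_{t<n}\left[\psi(q_t)-\psi(\hat q_t)\right]\ge\sum_{t<n}(\hat q_t(1)-\hat q_t(3))^2-c.$$

On the event $\sup_tR_t<\infty$, both $\hat p_t(1)$ and $\hat p_t(2)$ stay bounded away from zero. The conditional variance of $\hat q_t(1)-\hat q_t(3)$ is then at least a positive multiple of $1/N_t$. By Lévy's extension of the Borel-Cantelli lemma, a sum of adapted variables in $[0,1]$ diverges almost surely on the event that the sum of their conditional means diverges. So the event $\sup_tR_t<\infty$ has probability zero. □

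## 6 Summary

For every finite model, the resampling scheme follows $n$ exact iterations with a sample size quadratic in $n$, and in general no smaller order suffices. The direct scheme does so with a sample size independent of $n$. For continuous parameters and Markov chain sampling, the summability condition suggested by Lafferty and Wasserman, adjusted for mixing time, gives uniform relative accuracy.

The bounds hold for a fixed model and initial prior. The constants in Theorems 2 and 3 depend on the geometry of the optimum, and we make no claim that they are uniform over models. We have also assumed finitely many outcomes, which excludes the Poisson and normal families unless their observations are grouped.
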